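# Partial Symmetry Characterizes Tolerant Isomorphism Testing of Monotone Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For some Boolean functions $f$, a constant number of queries can test whether a black-box classifier equals $f$ up to a relabeling of its features. Blais, Weinstein and Yoshida proved this for partially symmetric $f$ and conjectured that there are essentially no other examples. For monotone $f$, the known lower bounds cover only special cases such as majority. We prove the tolerant form of the conjecture for all monotone functions and for all noise-stable families. In these classes, three properties are equivalent: constant-query tolerant testing, constant-query distance estimation, and closeness to partial symmetry. For halfspaces and polynomial threshold functions of fixed degree, we prove the original conjecture, with no tolerance assumption.

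## 1 Introduction

Function isomorphism testing [11] asks whether an unknown classifier, available through membership queries, is a copy of a known model with its features permuted. Learning the permutation generally takes a number of queries that grows with the number $n$ of features, but testing can be much cheaper. For example, let the model be a majority vote. If all $n$ features vote, relabeling has no effect and a few random queries suffice. A constant number of queries also suffices if only three features vote. However, if $n/2$ features vote, the number of queries must grow with $n$ [4]. Which models are on the easy side?

Blais, Weinstein and Yoshida [5] showed that $f$ is easy if it is invariant under all permutations fixing a constant number of features. They conjectured that such *partially symmetric* functions are essentially the only easy ones. We study this conjecture mainly for *tolerant* testers, which must also accept classifiers that are very close to a copy of $f$.

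We make four contributions. First, we prove a lower bound that applies to every function. If $f$ has total influence at most $I\ge1$ and is far from partial symmetry with $k$ exceptional features, then a tester with constant tolerance needs $\frac14\log_2(k/I^2)-O(1)$ queries (Theorem 4.1). The same argument handles every noise-stable family.

Second, we remove the tolerance assumption for polynomial threshold functions of fixed degree. Ordinary adaptive testers need $\Omega(\sqrt{\log k})$ queries (Theorem 4.3).

Our third and main contribution concerns monotone functions, which can be highly sensitive to noise. We prove that a tolerantly testable family of monotone functions must be noise stable (Theorem 5.1). The proof only uses a bound on the sum of squared influences.

Fourth, we show that the distance to the copies of a partially symmetric function can be estimated with constantly many queries (Theorem 6.1). Together, these results give a complete characterization for monotone functions (Corollary 6.2).

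## 2 Related Work

**Function Isomorphism Testing.** Fischer et al. [11] introduced the problem and gave testers for juntas. Testers for partially symmetric functions were found independently in [5] and [6]. Almost every function needs $\Omega(n)$ queries [1], and the analogous characterization for graphs is due to Fischer [9].

The closest earlier lower bounds are those of Blais and O'Donnell [4]. Their general bound concerns $k$-juntas that are far from all juntas on slightly fewer variables. It does not apply to a monotone $k$-junta, whose $e$ least influential variables have total influence at most $e/\sqrt k$. They treat majority by a separate argument. Our results cover every halfspace and, for tolerant testers, every monotone function.

**Tolerant Testing.** Tolerant testing and distance estimation were introduced in [17]. Tolerant testing can be harder than ordinary testing [10], although testable dense graph properties are always estimable [12]. Tolerant algorithms for juntas, and for isomorphism to functions near juntas, appear in [3, 7]. Our estimator uses the random partition of variables that is standard in this line of work [11].

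**Analysis of Boolean Functions.** Benjamini, Kalai and Schramm [2] related noise sensitivity to the sum of squared influences. Our hard instances tie variables together, as in [4], and are related to the random linear substitutions of [13]. We also use the replacement method for correlated spaces [15], the block argument of Peres [18], and Shapley values of the variance decomposition [16].

## 3 Preliminaries

**Problem Statement.** Let $f:\{\pm1\}^n\to\{\pm1\}$ be known, and let $\mathrm{Iso}(f)=\{f\circ\pi:\pi\in S_n\}$. Distances are probabilities of disagreement on a uniform input. An algorithm queries an unknown $g$, possibly adaptively. It is a *$(\delta,\varepsilon)$-tester* for $f$ if it accepts when $\mathrm{dist}(g,\mathrm{Iso}(f))\le\delta$ and rejects when this distance exceeds $\varepsilon$, with error probability at most $1/3$. Ordinary testers have $\delta=0$. We write $q\ge1$ for a bound on the number of queries.

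The *weight* $|x|$ is the number of entries equal to $+1$, and a *slice* is the set of inputs of one weight. We view $s$ queries as the rows of an $s\times n$ array. The *type* of the array lists how often each column in $\{\pm1\}^s$ occurs.

**Influence and Noise.** The *spectral sample* $\mathbf S$ of $f$ equals $S\subseteq[n]$ with probability $\hat f(S)^2$. The influence $\mathrm{Inf}_j(f)=\Pr[j\in\mathbf S]$ is the probability that flipping $x_j$ changes $f$. Put
$$H(f)=\Big(\sum_j\mathrm{Inf}_j(f)^2\Big)^{1/2}.$$
If $f$ is monotone, or more generally unate, then $\mathrm{Inf}_j(f)=|\hat f(\{j\})|$, so $H(f)\le1$.

For $u\in[0,1]^n$, let $x'$ be obtained from a uniform $x$ by resampling each $x_j$ independently with probability $u_j$. Define
$$\mathrm{Stab}_u(f)=\mathbb E f(x)f(x')=\mathbb E\prod_{j\in\mathbf S}(1-u_j),\qquad u(S)=\sum_{j\in S}u_j .$$
A scalar subscript denotes a constant vector. We extend functions multilinearly to $[-1,1]^n$, so $f(y)$ is the mean of $f$ on independent signs with means $y_j$.

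### 3.1 Testability and Partial Symmetry

**Definition 3.1 (Tolerant Testability and Estimability).** A family $\mathcal F$ of Boolean functions is *tolerantly testable* if for every $\varepsilon>0$ there are $\delta>0$ and $q$ such that each $f\in\mathcal F$ has a $q$-query $(\delta,\varepsilon)$-tester. It is *estimable* if for every $\varepsilon>0$ there is $q$ such that, for each $f\in\mathcal F$, $q$ queries estimate $\mathrm{dist}(g,\mathrm{Iso}(f))$ within $\varepsilon$ with probability $2/3$.

We may always decrease $\delta$ so that $\delta\le\varepsilon$.

**Definition 3.2 (Partial Symmetry).** A function is *$k$-partially symmetric* if it depends only on $(x_J,|x|)$ for some $|J|\le k$. A family is *nearly partially symmetric* if for every $\varepsilon>0$ there is $k$ such that each member is $\varepsilon$-close to a $k$-partially symmetric function.

**Definition 3.3 (Noise Stability).** A family is *noise stable* if $\sup_f\Pr[|\mathbf S|\ge s]\to0$ as $s\to\infty$. Equivalently, $\mathrm{Stab}_\rho(f)\to1$ uniformly as $\rho\to0$.

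**Example 3.4.** Halfspaces are noise stable [18]. Tribes, iterated majority and percolation crossings are monotone but not noise stable [2].

### 3.2 Imitation

**Definition 3.5 (Imitation).** A random Boolean function $g$ *$(q,\eta)$-imitates* $f$ on a set $W$ of weights if, for all $s\le q$ and all distinct $x^1,\dots,x^s$ with weights in $W$,
$$\Big|\mathbb E\prod_lg(\pi x^l)-\mathbb E\prod_lf(\pi x^l)\Big|\le\eta .$$
Here $\pi$ is a uniform permutation independent of $g$.

**Lemma 3.6.** *Suppose that $g$ $(q,\eta)$-imitates $f$ on $W$.*

1. *A $q$-query algorithm that queries only weights in $W$ accepts $g\circ\pi$ and $f\circ\pi$ with probabilities differing by at most $2^q\eta$.*
2. *If $\Pr[|x|\notin W]\le\delta$ and $f$ has a $q$-query $(\delta,\varepsilon)$-tester with error probability $\gamma$, then*
$$\Pr[\mathrm{dist}(g,\mathrm{Iso}(f))>\varepsilon+\delta]\le\frac{\gamma+2^q\eta}{1-\gamma}.$$

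*Proof.* Fix the algorithm's randomness. Its decision tree has at most $2^q$ leaves. The indicator of a leaf is $2^{-s}\prod_l(1\pm g(\pi x^l))$, and its mean changes by at most $\eta$ when $g$ is replaced by $f$. This proves the first claim.

For the second, set both functions to $1$ outside $W$, which changes each by at most $\delta$. The tester rejects the modified $f\circ\pi$ with probability at most $\gamma$. Hence it rejects the modified $g\circ\pi$ with probability at most $\gamma+2^q\eta$. Every outcome that is $\varepsilon$-far from $\mathrm{Iso}(f)$ is rejected with probability at least $1-\gamma$. ∎

## 4 Query Lower Bound from Noise Stability

We first construct a partially symmetric imitation of $f$. Let $n>k$. Draw $i_0,\dots,i_{k-1}$ independently and uniformly from $[n]$, and put $y(x)_j=x_{i_{j\bmod k}}$. Obtain $y^*(x)$ by flipping the fewest entries of $y(x)$ needed to reach weight $|x|$, taking the first eligible entries. For a uniform permutation $\sigma$, define
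$$g_k(x)=f(\sigma y^*(x)).$$
Every outcome of $g_k$ is $k$-partially symmetric.

Fix an array $X$ with $s\le q$ rows and column frequencies $\mu_c$. The number of columns of $y(X)$ equal to $c$ has mean $n\mu_c$ and variance at most $2n^2\mu_c/k$. After rearrangement, $y(X)$ therefore differs from $X$ in $D_0$ columns, where $\mathbb ED_0\le n\sqrt{2^q/k}$ by Cauchy–Schwarz. Correcting the weights changes at most $qD_0$ more columns.

Applying a common uniform permutation now couples $\sigma y^*(X)$ and $\pi X$ so that they differ in at most $D$ columns, with
$$\mathbb ED\le(q+1)n\sqrt{2^q/k}.\tag{1}$$
Given the indices $i_a$, each pair of corresponding rows is a uniformly random pair in one slice at a fixed swap distance $r\le D$. The *swap distance* is half the Hamming distance.

### 4.1 Lower Bound for Low Influence

**Theorem 4.1.** *Let $f$ have a $q$-query $(\delta,\varepsilon)$-tester with $\delta>0$. Let $F:\{\pm1\}^n\to[-1,1]$ and $I\ge1$ satisfy*
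$$\mathbb E|f-F|\le\delta4^{-q}/200,\qquad\sum_S|S|\hat F(S)^2\le I.$$
*Then $f$ is $(\varepsilon+\delta)$-close to a $k$-partially symmetric function, where $k=\lceil C\,16^q(I/\delta)^2\rceil$ and $C$ is an absolute constant.*

*Proof.* We may assume $n>k$. Let $e_w$ be the mean of $|f-F|$ on slice $w$. Let $d_w$ be the mean of $(F(a)-F(b))^2$ over pairs in that slice at swap distance one.

Flipping coordinates $i$ and $j$ changes $F$ in mean square by at most $4\sum_S|S\cap\{i,j\}|\hat F(S)^2$. Summing over $i\ne j$ and using $w(n-w)\ge3n^2/16$ gives
$$\sum_{n/4\le w\le3n/4}\Pr[|x|=w]\,d_w\le43I/n.$$
Let $W$ consist of the weights in $[n/4,3n/4]$ with $e_w\le3\cdot4^{-q}/200$ and $d_w\le129I/(\delta n)$. The inequalities of Markov and Chebyshev give $\Pr[|x|\notin W]\le2\delta/3+4/n\le\delta$.

A uniform pair $(a,b)$ at swap distance $r$ is an antipodal pair in the cube generated by $r$ random disjoint swaps. On any cube, the mean squared antipodal difference is at most the sum over directions of the mean squared edge differences, by Fourier expansion. Thus $\mathbb E(F(a)-F(b))^2\le rd_w$.

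If $f(a)\ne f(b)$, then either $|F(a)-F(b)|\ge1$, or $|f-F|\ge1/2$ at $a$ or at $b$. Hence $\Pr[f(a)\ne f(b)]\le4e_w+rd_w$. By (1), $g_k$ $(q,\eta)$-imitates $f$ on $W$ with
$$\eta\le\frac{24q\,4^{-q}}{200}+258q(q+1)\frac I\delta\sqrt{\frac{2^q}k}\le\frac{2^{-q}}4$$
for large $C$. By Lemma 3.6, some outcome of $g_k$ is $(\varepsilon+\delta)$-close to $\mathrm{Iso}(f)$. ∎

Taking $F=f$ gives the bound in the introduction. Taking $F(x)=f((1-\rho)x)$ gives $\mathbb E|f-F|=1-\mathrm{Stab}_\rho(f)$ and allows $I=1/\rho$.

**Corollary 4.2.** *If $1-\mathrm{Stab}_\rho(f)\le\delta4^{-q}/200$, the conclusion of Theorem 4.1 holds with $k=\lceil C\,16^q/(\delta\rho)^2\rceil$. In particular, a noise-stable, tolerantly testable family is nearly partially symmetric.*

### 4.2 Lower Bound for Threshold Functions

An ordinary tester may rely on slices of negligible probability. For threshold functions, the answers on very unbalanced slices are almost independent of those on much more balanced ones.

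**Theorem 4.3.** *Let $f$ be the sign of a polynomial of degree $d$. If $f$ has a $q$-query $(0,\varepsilon)$-tester, then $f$ is $2\varepsilon$-close to a $k$-partially symmetric function with $k\le2^{O_d(q^2)}+\lceil4/\varepsilon\rceil$.*

*Proof.* Write $h(x)=\min(|x|,n-|x|)$. We first show that a uniform pair $(a,b)$ at swap distance $r\ge1$, in any slice, satisfies
$$\Pr[f(a)\ne f(b)]\le C_d\,(r/h(a))^{1/3}.\tag{2}$$
Take $m=\lfloor h(a)/r\rfloor$ random disjoint blocks, each consisting of $r$ swaps. On the cube generated by these blocks, $f$ is a threshold function of degree at most $d$. Its total influence is at most $O_d(\sqrt m(\log 2m)^{O_d(1)})$ by Kane [14], and hence is $O_d(m^{2/3})$. A random edge of this cube is distributed as $(a,b)$, which proves (2).

Let $K>1$ and $\theta_j=K^{-j}n/4$. Run the tester on $f\circ\pi$ for uniform $\pi$. For some $0\le j<20q$, the probability that it queries a point with $\theta_{j+1}<h(x)\le\theta_j$ is at most $1/20$. Modify it to reject instead of making such a query. Call $x$ *dense* if $h(x)>\theta_j$ and *sparse* if $h(x)\le\theta_{j+1}$. Define $g=g_k$ on dense points and $g=f\circ\pi'$ elsewhere, where $\pi'$ is an independent uniform permutation.

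Fix at most $q$ dense or sparse points. Let $E$ be the set of coordinates where some sparse point takes its minority value, so $|E|\le q\theta_{j+1}$. The sparse answers of $f\circ\pi$ depend only on $\pi|_E$.

Generate $\pi$ as follows. Draw $\pi|_E$, draw an independent uniform $\pi''$, and correct the images of the elements of $E$ under $\pi''$ by successive transpositions. For each point $x$, the pair $(\pi x,\pi''x)$ has a permutation-invariant law and swap distance at most $|E|$. By (2), replacing $\pi$ by $\pi''$ changes each dense answer with probability at most $C_d(q/K)^{1/3}$. After this replacement, the dense and sparse answers are independent.

Now apply (1), (2) and Jensen's inequality to the dense answers. We find that $g$ $(q,\eta)$-imitates $f$ on the dense and sparse weights, with
$$\eta\le2qC_d\Big[(q/K)^{1/3}+\big(4(q+1)K^{20q}\sqrt{2^q/k}\big)^{1/3}\Big].$$
Choose $K=2^{O_d(q)}$, and then $k=2^{O_d(q^2)}+\lceil4/\varepsilon\rceil$, so that $\eta\le2^{-q}/10$. We may assume $n>k$.

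By Lemma 3.6, the tester accepts $g\circ\pi$ with probability at least $2/3-1/20-1/10>1/3$. Some outcome of $g$ is therefore $\varepsilon$-close to $\mathrm{Iso}(f)$. It differs from $g_k$ on at most a $4/n\le\varepsilon$ fraction of inputs. ∎

## 5 Query Lower Bound for Monotone Functions

A monotone function of $k$ variables can have total influence of order $\sqrt k$, which smoothing may fail to reduce. Theorem 4.1 then gives nothing. We show that the existence of testers rules this case out.

**Theorem 5.1.** *Let $\mathcal F$ be tolerantly testable, with $H(f)\le H$ for all $f\in\mathcal F$. Then $\mathcal F$ is noise stable.*

In this section and the appendices, $f$ ranges over an arbitrary sequence in $\mathcal F$ with $n\to\infty$. All sets and parameters may vary along the sequence, and all limits refer to it. Repeating a tester makes its error arbitrarily small, so Lemma 3.6 gives the following principle.

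> $(\star)$ Suppose that, for every fixed $q$, $g$ $(q,o(1))$-imitates $f$ on a set of weights of probability $1-o(1)$. Then $\mathbb E\|g-f\circ\sigma\|_2^2\to0$ for some permutation $\sigma$ depending on $g$.

Call a nonnegative vector $u$ *negligible* if $u(\mathbf S)\to0$ in probability. For entries in $[0,1]$, this is equivalent to $\mathrm{Stab}_u(f)\to1$. Define the *Shapley values*
$$\phi_j=\sum_{S\ni j}\hat f(S)^2/|S|,\qquad\text{so that}\qquad\sum_j\phi_j\le1.$$

**Proposition 5.2.** *Fix $C\ge0$. Let $i_0\to\infty$, and let $A_i$, $i\ge i_0$, be finitely many sets with $|A_i|\le2^i$. Then $\sum_i i^C2^{-i/2}\mathbf 1_{A_i}$ is negligible.*

The proof is in Appendix B. Any sensitivity to this noise can be transferred, in an imitation of $f$, to small sets of many different sizes. By $(\star)$, $f$ itself has such sets. Averaging over the sizes strengthens the sensitivity, and repeating this contradicts the bound on $H(f)$.

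**Proposition 5.3.** *If $|A|=o(n)$ and $\max_{j\in A}\phi_j\to0$, then $\phi(A)\to0$.*

The proof is in Appendix C. Proposition 5.2 gives enough stability to merge the variables of $A$ without detection. We merge them so that their Shapley values land in ranges where $f$ has almost no Shapley mass.

*Proof of Theorem 5.1.* Otherwise there are $\alpha>0$ and a sequence, indexed by $\nu\to\infty$, with $\Pr[|\mathbf S|\ge\nu]\ge\alpha$.

By Proposition 5.2, the constant noise rate $(\log n)/\sqrt n$ is negligible. Apply Corollary 4.2 at this rate, with $\varepsilon\to0$ sufficiently slowly. It shows that $f$ is $o(1)$-close to a function $f'$ of $(x_V,|x|)$, where $|V|=o(n)$.

Resample the coordinates outside $V$ at rate $\nu^{-1/2}$, taking $x$ to $x'$. With probability $1-o(1)$, the weight changes by $o(\sqrt n)$. Let $x''$ be obtained from $x$ by flipping uniformly random coordinates outside $V$, all in one direction, until its weight is $|x'|$. Both $x'$ and $x''$ are uniform. Such a short path rarely changes $f$ (Lemma A.1). Thus, with probability $1-o(1)$,
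$$f(x')=f'(x')=f'(x'')=f(x'')=f(x).$$
It follows that $|\mathbf S\setminus V|\le\sqrt\nu$ with probability $1-o(1)$.

The set $J=\{j:\phi_j\ge\nu^{-1/2}\}$ has at most $\sqrt\nu$ elements. So with probability at least $\alpha-o(1)$, all but a $2/\sqrt\nu$ fraction of $\mathbf S$ lies in $V\setminus J$. Hence $\phi(V\setminus J)\ge\alpha-o(1)$, contradicting Proposition 5.3. ∎

## 6 Distance Estimation from Partial Symmetry

**Theorem 6.1.** *If $f$ is $k$-partially symmetric, then $O_{k,\varepsilon}(1)$ nonadaptive queries estimate $\mathrm{dist}(g,\mathrm{Iso}(f))$ within $\varepsilon$.*

*Proof.* For $n$ bounded in terms of $k$ and $\varepsilon$, query every input. Otherwise, after relabeling, write $f(x)=\sum_{T\subseteq[k]}c_T(|x|)\prod_{j\in T}x_j$ with $|c_T|\le1$. Put $g_T(x)=g(x)c_T(|x|)$. Then
$$1-2\,\mathrm{dist}(g,\mathrm{Iso}(f))=\max_{\tau:[k]\hookrightarrow[n]}\sum_T\hat g_T(\tau(T)).\tag{3}$$

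Fix $\eta\in(0,1)$. Call a variable *heavy* if it belongs to a set $S$ with $|S|\le k$ and $|\hat g_T(S)|\ge\eta^3$ for some $T$. There are at most $h=\lceil k2^k\eta^{-6}\rceil$ heavy variables. Assign all variables randomly to $M=20h^2+h+k$ buckets. With probability at least $0.9$, no two heavy variables share a bucket.

Let $B$ be a set of at most $k$ buckets. Define $a_T(B)=\hat g_T(S_B)$ if every bucket in $B$ contains a heavy variable, where $S_B$ is the set of these variables. Otherwise put $a_T(B)=0$. By Parseval's identity,
$$\sum_{S\text{ meeting exactly the buckets in }B}\eta^{3(|S|-|B|)}\hat g_T(S)^3=a_T(B)^3+O(\eta^3).\tag{4}$$
If $x,x'$ are independent and uniform, and $z$ has independent signs with means $\theta_j$, then
$$\mathbb E\,g_T(x)g_T(x')g_T(xx'z)=\sum_S\hat g_T(S)^3\prod_{j\in S}\theta_j .$$
Take $\theta_j=\eta^3$ on the buckets in $B'\subseteq B$ and $\theta_j=0$ elsewhere. Inclusion–exclusion over $B'$ expresses the left side of (4) through these expectations. Sampling them and taking cube roots estimates every $a_T(B)$ within $O(\eta)$, with probability $0.9$ and $O_{k,\eta}(1)$ queries.

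Finally, $\max_{b:[k]\hookrightarrow[M]}\sum_Ta_T(b(T))$ is within $2^k\eta^3$ of (3). To pass between $\tau$ and $b$, match heavy variables with their buckets, and match other variables with buckets containing no heavy variable. At least $k$ of each of the latter are available. Take $\eta$ to be a small multiple of $\varepsilon2^{-k}$. ∎

**Corollary 6.2.** *Let $\mathcal F$ be noise stable or have $H(f)$ uniformly bounded. In particular, $\mathcal F$ may be any family of monotone functions. The following are equivalent:*

1. *$\mathcal F$ is tolerantly testable.*
2. *$\mathcal F$ is estimable.*
3. *$\mathcal F$ is nearly partially symmetric.*

*Proof.* Theorem 5.1 and Corollary 4.2 give $1\Rightarrow3$. Changing $f$ by $\varepsilon$ changes the distance to $\mathrm{Iso}(f)$ by at most $\varepsilon$, so Theorem 6.1 gives $3\Rightarrow2$. An estimate within $\varepsilon/3$ gives an $(\varepsilon/3,\varepsilon)$-tester, so $2\Rightarrow1$. ∎

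## 7 Discussion

For monotone functions, partial symmetry determines exactly when isomorphism can be tested tolerantly with constantly many queries. Moreover, any positive tolerance at every accuracy already implies full distance estimation. For polynomial threshold functions, partial symmetry is necessary even for ordinary testing.

Our results have two limitations. They do not decide the conjecture for arbitrary Boolean functions, or for ordinary testers of arbitrary monotone functions. Also, the proof of Theorem 5.1 uses testers at all accuracies and gives no explicit query bound. A natural next step is a quantitative bound for monotone functions at a single accuracy.

## References

[1] N. Alon, E. Blais, S. Chakraborty, D. García-Soriano, A. Matsliah. Nearly tight bounds for testing function isomorphism. *SIAM J. Comput.*, 2013.

[2] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.

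[3] E. Blais, C. Canonne, T. Eden, A. Levi, D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Trans. Comput. Theory*, 2019.

[4] E. Blais, R. O'Donnell. Lower bounds for testing function isomorphism. *CCC*, 2010.

[5] E. Blais, A. Weinstein, Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM J. Comput.*, 2015. arXiv:1112.5741.

[6] S. Chakraborty, E. Fischer, D. García-Soriano, A. Matsliah. Junto-symmetric functions, hypergraph isomorphism and crunching. *CCC*, 2012.

[7] A. De, E. Mossel, J. Neeman. Junta correlation is testable. *FOCS*, 2019.

[8] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[9] E. Fischer. The difficulty of testing for isomorphism against a graph that is given in advance. *SIAM J. Comput.*, 2005.

[10] E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2006.

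[11] E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 2004.

[12] E. Fischer, I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.

[13] B. Ghazi, P. Kamath, P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.

[14] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 2014.

[15] E. Mossel. Gaussian bounds for noise correlation of functions. *GAFA*, 2010.

[16] A. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.*, 2014.

[17] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

[18] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

## A Reduction to Independent Columns

Closeness of probability laws always refers to total variation. A *downward path in $A$* successively flips uniformly random $+1$ entries in $A$. An upward path is defined symmetrically.

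**Lemma A.1.** *Let $m=|A|\to\infty$ and $r=o(\sqrt m)$. With probability $1-o(1)$, $f$ is constant along a downward (or upward) path in $A$ of length $r$ from a uniform point.*

*Proof.* Choose $K\to\infty$ slowly. With probability $1-o(1)$, the initial weight $a$ on $A$ satisfies $|a-m/2|\le K\sqrt m$. For such $a$ and all $s\le r$, we have $\binom ma\le2\binom m{a-s}$ and $a-s\ge m/4$.

On this event, a given step starts at a given point and flips a given coordinate with probability at most $2^{-n}\cdot8/m$. So $f$ changes along the path with probability at most
$$o(1)+\frac{8r}m\sum_{j\in A}\mathrm{Inf}_j(f)\le o(1)+\frac{8rH}{\sqrt m}=o(1).\qquad∎$$

**Lemma A.2.** *Let $m=|A|\to\infty$, $m=o(n)$, and $B=[n]\setminus A$. Let $y:\{\pm1\}^A\to[-1,1]^A$ be a random map, and put $\bar g(x)=f(y(x_A),x_B)$. Let $Y(x_A)$ have conditionally independent signs with means $y(x_A)$. Assume that $Y(x_A)$ is $o(1)$-close to uniform when $x_A$ is uniform.*

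*There is a set $W$ of weights of probability $1-o(1)$, all satisfying $|2w/n-1|=o(m^{-1/2})$, with the following property. For each fixed $s$, uniformly over $x^1,\dots,x^s$ with weights in $W$,*
$$\mathbb E\prod_l\bar g(\pi x^l)=\mathbb E\prod_lf(y(X^l),X_*^l)+o(1).$$
*Here $X,X_*,y$ are independent. The columns of $X$ are i.i.d. from the empirical column law $\mu$ of $(x^1,\dots,x^s)$. The law of $X_*$ does not depend on $y$, and its row $l$ is uniform on the slice of weight $|x^l|-\lfloor m/2\rfloor$ in $\{\pm1\}^B$.*

*Proof.* Put $r=(nm)^{1/4}$, so that $\sqrt m\ll r\ll\sqrt n$. Restrict to weights with $|w-n/2|\le(n/m)^{1/4}\sqrt n$. For each $w$, consider two starting points:

- $(Y(x_A),x_B)$, where $x$ is uniform of weight $w$;
- $(Y(x_A),x_*)$, where $x_*$ is independent and uniform of weight $w-\lfloor m/2\rfloor$.

For binomial $w$, both are $o(1)$-close to uniform. For the second, this holds because shifting $\mathrm{Bin}(n-m,1/2)$ by $o(\sqrt n)$ changes its law by $o(1)$. By Lemma A.1 and Markov's inequality, we can choose $W$ so that, uniformly for $w\in W$, a downward path of length $r$ in $B$ from either point changes $f$ with probability $o(1)$.

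Let $t$ be the type of the queries. By rounding and flipping entries, choose a type $t_*$ on $B$ with row weights $|x^l|-\lfloor m/2\rfloor$ and $\|t_*-(1-m/n)t\|_1=O_s(\sqrt m)$.

Write the randomly permuted array as $(X_A,X_B)$. The type of $X_B$ has expected distance $O_s(\sqrt m)$ from $t_*$. Given $X_A$, use a common uniform permutation to couple $X_B$ with a uniform array $X_*$ of type $t_*$, with as few differing columns as possible. Then $X_*$ is independent of $X_A$, and at most $r$ columns differ with probability $1-o(1)$.

From either $X_B^l$ or $X_*^l$, their coordinatewise minimum is reached by flipping a uniformly random set of at most $r$ positive entries. By the choice of $W$, replacing $X_B$ by $X_*$ changes the expectation by $o(1)$. Finally, sampling $m$ of the $n$ columns with and without replacement gives laws within $O(2^sm/n)$ of each other [8]. So we may replace $X_A$ by $X$. ∎

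The lemma applies to $f$ itself, with $y$ the identity.

## B Proof of Proposition 5.2

For real $C$, let $\mathcal U_C$ consist of the sequences of finite sums
$$u=\sum_{t\ge t_0}2^{Ct}u_t,\qquad t_0\to\infty,\quad u_t\ge0,\quad\|u_t\|_2\le1,\quad\|u_t\|_\infty\le2^{-2^t}.$$
Grouping the indices $i\in[2^{t+1},2^{t+2})$ shows that the vector in the proposition lies in $\mathcal U_{C+2}$. We prove that all members of every $\mathcal U_C$ are negligible.

For $C<0$, this follows from $\mathbb E\,u(\mathbf S)\le H\|u\|_2\to0$. Assume it for $C$, put $C'=C+1/4$, and suppose that $u\in\mathcal U_{C'}$ is not negligible.

**Restricting the Support.** Terms with $2^{2^t}>n^{2/3}$ have $\|u_t\|_2\le2^{-2^t/4}$. Their contribution is negligible, so we discard them. Along a subsequence, $\Pr[u(\mathbf S)\ge\alpha]\ge\alpha$ for some $\alpha>0$.

Include each coordinate in a set $A_0$ independently with probability $1/t_0$, and put $\tilde u=t_0u\mathbf 1_{A_0}$. For each $S$, $\tilde u(S)$ has mean $u(S)$ and variance at most $t_0\|u\|_\infty u(S)=o(u(S))$. We can therefore fix $A_0$ and a constant $\alpha'>0$ with
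$$|A_0|=o(n),\qquad\mathrm{Stab}_{\tilde u/4}(f)\le1-\alpha'.\tag{5}$$
Write $\tilde u=\sum_t\lambda_ta_t$, where $\lambda_t=t^32^{C't}$, $\|a_t\|_2\le t^{-2}$ and $\|a_t\|_\infty\le2^{-2^t}$.

**The Imitation.** Choose independent uniform integers $i_t\in(2^{t-1},2^t]$, and put $z_t=2^{i_t}$. Take disjoint sets $Z_t$ of size $z_t$ inside a fixed set $Z$ of $\lceil2n^{2/3}\rceil$ coordinates outside $A_0$.

Independently, wire each $j\in A_0$ to a uniform element of $Z_t$ with probability $p_{jt}=\sqrt{z_t}\,a_{tj}$. This is possible because $\sum_tp_{jt}=o(1)$ uniformly in $j$. Put $y(x)_j=x_v$ if $j$ is wired to $v$, and $y(x)_j=x_j$ otherwise. Let $g=f\circ y$.

Let $X$ have i.i.d. columns with any law $\mu$ on $\{\pm1\}^s$, and let $\hat\mu_t$ be its empirical law on $Z_t$. Given $X_Z$, the other columns of $y(X)$ are independent, with laws $\mu_j=\mu+\sum_tp_{jt}(\hat\mu_t-\mu)$. The terms in this sum are independent and centered, and $\mathbb E\chi^2(\hat\mu_t\|\mu)\le2^s/z_t$. Hence, for every choice of the $i_t$,
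$$\sum_j\mathbb E\chi^2(\mu_j\|\mu)\le2^s\sum_t\|a_t\|_2^2=o(1).\tag{6}$$
Relative entropy is additive and at most $\chi^2$. By Pinsker's inequality, $y(X)$ and $X$ are therefore $o(1)$-close in law. Lemma A.2, with $A=A_0\cup Z$, shows that $(\star)$ applies to $g$.

**Sensitivity of the Imitation.** Let $w=\sum_t\lambda_tz_t^{-1/2}\mathbf 1_{Z_t}$, whose entries are $o(1)$. Let $(x,x')$ be a noise pair with rates $w$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ they differ on at least a $\lambda_t/(4\sqrt{z_t})$ fraction of every $Z_t$.

Condition on such $x_Z,x_Z'$. The pairs $(Y_j,Y_j')=(y(x)_j,y(x')_j)$, $j\notin Z$, are independent. Their means $b_j,b_j'$ and disagreement probabilities $d_j$ are uniformly $o(1)$, and $d_j\ge\tilde u_j/4$. Let $\sigma_j,\sigma_j'$ be the standard deviations and $\kappa_j$ the correlation. We have $|\sigma_j-\sigma_j'|\le|b_j-b_j'|\le2d_j$. Computing $\mathrm{Var}(Y_j-Y_j')$ gives
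$$2\sigma_j\sigma_j'(1-\kappa_j)=4d_j-(b_j-b_j')^2-(\sigma_j-\sigma_j')^2\ge2d_j .$$
Thus $0\le\kappa_j\le1-\tilde u_j/4$.

Let $c_S$ and $c_S'$ be the coefficients of $f(x_Z,\cdot)$ and $f(x_Z',\cdot)$ in the orthonormal product bases for $Y$ and $Y'$. Then
$$\mathbb E f(x_Z,Y)f(x_Z',Y')=\sum_Sc_Sc_S'\prod_{j\in S}\kappa_j\le\sum_S\frac{c_S^2+c_S'^2}2\prod_{j\in S}(1-\tilde u_j/4).$$
The right side averages two noise stabilities under biased product laws. Each is the mean of a bounded function of two independent samples from its law. By (6) with $s=1$, replacing those laws by the uniform law costs $o(1)$ in expectation. Averaging and using (5),
$$\mathbb E\,\mathrm{Stab}_w(g)\le\mathrm{Stab}_{\tilde u/4}(f)+o(1)\le1-\alpha'+o(1).$$

**Averaging over Sizes.** By $(\star)$, there are random sets $Z_t'$ of size $z_t$ such that
$$\mathbb E\,\mathrm{Stab}_{w'}(f)\le1-\alpha'+o(1),\qquad w'=\sum_t\lambda_tv_t,\quad v_t=z_t^{-1/2}\mathbf 1_{Z_t'}.\tag{7}$$
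Normalized indicators of sets of sizes $2^i$ and $2^{i'}$ have inner product at most $2^{-|i-i'|/2}$. Taking two independent copies of $v_t$ gives $\|\mathbb Ev_t\|_2^2\le12\cdot2^{-t}$. Also, $\|\mathbb Ev_t\|_\infty\le2^{-2^{t-2}}$.

For large $t$, the vector $u'_{t-3}=2^{-C(t-3)}\lambda_t\mathbb Ev_t=2^{3C}t^32^{t/4}\mathbb Ev_t$ therefore has $\ell_2$ norm at most $1$ and entries at most $2^{-2^{t-3}}$. So $\mathbb Ew'$ lies in $\mathcal U_C$ and is negligible. By concavity,
$$1-\mathbb E\,\mathrm{Stab}_{w'}(f)\le\mathbb E_{\mathbf S}\min\{1,(\mathbb Ew')(\mathbf S)\}\to0,$$
contradicting (7). ∎

## C Proof of Proposition 5.3

Suppose that $\phi(A)$ is bounded away from zero along a subsequence. Discard variables with $\phi_j=0$, and split $A$ into classes
$$A_i=\{j\in A:2^{-i}\le\phi_j<2^{1-i}\},\qquad i\ge i_0\to\infty .$$
Then $|A_i|\le2^i$. The classes with $|A_i|<2^i/i^2$ have total Shapley value $o(1)$, and we discard them too. We retain $\phi(A)\ge\alpha>0$. Put $B=[n]\setminus A$.

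**Choosing a Gap.** Let $L=\lfloor\log_2i_0\rfloor$. By averaging, there is an integer $a$ such that
$$\sum_{j\in[n]}\phi_j\,\mathbf 1\big[\log_2(1/\phi_j)\text{ is within }\sqrt L\text{ of }a+L\mathbb Z\big]\le\frac{2\sqrt L+1}L=o(1).\tag{8}$$
Let $\ell(i)$ be the largest element of $a+L\mathbb Z$ not exceeding $i$. Put $c_i=2^{-\ell(i)}$, and choose $Z_i\subseteq A_i$ of size $z_i=\lceil|A_i|2^{\ell(i)-i}\rceil$. Let $Z=\bigcup_iZ_i$. We have
$$z_i\ge2^i/i^3,\qquad\phi(A_i)/2\le z_ic_i\le2\phi(A_i),\qquad\phi_j\le2c_i\quad(j\in A_i).\tag{9}$$
Let $\rho$ equal $\rho_i=i^42^{-i/2}$ on $A_i$ and zero on $B$. It is negligible by Proposition 5.2, and $\rho_i\sqrt{z_i}\ge i^2$.

For $j\in A_i$, choose $\tau(j)\in Z_i$ independently and uniformly. Put
$$y_j=x_{\tau(j)}-\bar x_i,\qquad\bar x_i=\frac1{z_i}\sum_{v\in Z_i}x_v .$$
For $j\in B$, put $\tau(j)=j$ and $y_j=x_j$. For fixed $x$, the $y_j$ with $j\in A$ are independent and centered, and their variance on $A_i$ is $1-\bar x_i^2$.

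Define $\bar g(x)=f((1-\rho)y)$ if $|\bar x_i|\le\rho_i/2$ for all $i$, and $\bar g(x)=f(0,x_B)$ otherwise. Let $g$ be obtained by rounding the values of $\bar g$ independently to signs with those means.

**The Function $g$ Imitates $f$.** Lemma A.2 applies to $\bar g$, because the rounded coordinates on $A$ are exactly uniform. Take $X,X_*$ from that lemma. The entries of row $X^l$ have a mean $\beta_l=o(|A|^{-1/2})$.

Obtain $\tilde X$ by independently flipping each entry of row $l$ that has the sign of $\beta_l$, with probability $|\beta_l|/(1+|\beta_l|)$. The columns of $\tilde X$ are i.i.d., and its rows are uniform. Given $\tilde X^l$, the row $X^l$ is reached by a random path in one direction, of expected length $o(\sqrt{|A|})$.

For a binomial query weight, $(\tilde X^l,X_*^l)$ is $o(1)$-close to uniform. We apply Lemma A.1, the negligibility of $\rho$, and Markov's inequality. After removing weights of probability $o(1)$ from $W$, they give
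$$\mathbb E\big|f(X^l,X_*^l)-f((1-\rho)\tilde X^l,X_*^l)\big|=o(1)$$
uniformly on $W$. It remains to compare the arrays $(1-\rho)\tilde X$ and $(1-\rho)y(X)$.

By Chebyshev's inequality, all the conditions $|\bar x_i|\le\rho_i/2$ hold in all rows with probability $1-O_s(\sum_ii^{-4})$. Condition on such an $X_Z$. Both arrays then have independent, centered columns, with entries of magnitude at most $1-\rho_i/2$ on $A_i$. Let $\Delta_i$ be the largest difference between corresponding multilinear moments of their columns on $A_i$. Empirical sampling, centering and debiasing each contribute $O_s(z_i^{-1/2})$ to $\mathbb E\Delta_i$.

Fix $X_*$ and put $h_l=f(\cdot,X_*^l)$. Interpolate by drawing each column independently from the first law with probability $\theta$ and from the second otherwise. Write $h_l(p)=h_l(p)|_{p_j=0}+p_j\partial_jh_l(p)$, where both coefficients have magnitude at most $1$. First moments agree, so every term contributed by column $j\in A_i$ to $\frac d{d\theta}\mathbb E\prod_lh_l$ contains at least two factors $\partial_jh_l$. That contribution is at most $2^s\Delta_i\sum_l\mathbb E(\partial_jh_l)^2$ in absolute value.

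Bessel's inequality for the product law with means $p$ gives $\sum_j(1-p_j^2)(\partial_jh_l(p))^2\le1$. Hence $\sum_{j\in A_i}(\partial_jh_l)^2\le2/\rho_i$. The total expected error is
$$O_s\Big(\sum_i\frac1{\rho_i\sqrt{z_i}}\Big)=o(1),$$
so $(\star)$ applies to $g$.

**A Polynomial Approximation.** Choose $\eta\to0$ such that $\Pr[\rho(\mathbf S)\le\eta]\to1$, and call $S$ *light* if $\rho(S)\le\eta$. For light $S$, the numbers $s_i=|S\cap A_i|$ satisfy
$$s_i\le\sqrt{z_i}/i^2,\qquad\text{so}\qquad\sum_is_i^2/z_i=o(1).\tag{10}$$
Write $y^S=\prod_{j\in S}y_j$. Let $f_0$ be the part of $f$ on light sets, and let $P(x)=f_0(y)$.

For every fixed $x_A$, the monomials $y^S$ are orthogonal over $(\tau,x_B)$, with second moments $\prod_i(1-\bar x_i^2)^{s_i}\le1$. This gives $\mathbb E\|\bar g-P\|_2^2=o(1)$, including the contribution of the exceptional $x_A$. Together with (10), it also gives $\mathbb E\|P\|_2^2=1-o(1)$. Since $\mathbb E\|g-\bar g\|_2^2=1-\mathbb E\|\bar g\|_2^2$, we obtain from $(\star)$ that
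$$\mathbb E\|P-f\circ\sigma\|_2^2=o(1).\tag{11}$$

**Shapley Values of the Imitation.** Define linear operators by $R_vx^T=|T|^{-1/2}x^{T\setminus v}$ if $v\in T$, and $R_vx^T=0$ otherwise. Then $\phi_v=\|R_vf\|_2^2$, and $\sum_v\|R_vh\|_2^2\le\|h\|_2^2$ for every $h$.

Fix $v\in Z_i$. For $j\in A_i$, put $\xi_j=\mathbf 1[\tau(j)=v]-1/z_i$. Obtain $\tau_v$ from $\tau$ by independently resampling every value $v$ from $Z_i\setminus v$. Define $y^{(v)}$ like $y$, using $\tau_v$ and $Z_i\setminus v$. Then $\tau_v$ is independent of $\xi$. Put
$$G_v=\sum_{j\in A_i}\xi_j\,(R_jf_0)(y^{(v)}).$$
We claim that
$$\mathbb E\sum_{v\in Z}\|R_vP-G_v\|_2^2=o(1),\qquad\mathbb E\sum_{v\in Z}\|G_v\|_2^2\ge\alpha-o(1).\tag{12}$$

The terms arising from different monomials $S$ of $f_0$ are orthogonal. Indeed, each term is centered in the random choices of every $j\in S\cap A$, ignores the other choices, and depends on $x_B$ only through the factor $x^{S\cap B}$. So it suffices to obtain uniform estimates for one light $S$, for which
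$$G_v^S=|S|^{-1/2}\sum_{j\in S\cap A_i}\xi_j\,(y^{(v)})^{S\setminus j}.$$
We measure squared errors by $\mathbb E\sum_v\|\cdot\|_2^2$ and make three replacements.

1. Replace each $y^{(v)}_{j'}$ by $x_{\tau_v(j')}$. For fixed $x$, the correlation of these variables equals the second moment of $y^{(v)}_{j'}$. Since the $\xi_j$ are independent and centered, the error is at most $\sum_is_i/(z_i-1)$.
2. Replace $\xi_j$ by $\mathbf 1[\tau(j)=v]$. The error is at most $\sum_is_i^2/z_i$.
3. Replace the result by $R_v\prod_{j\in S}x_{\tau(j)}$. The two agree when $\tau$ is injective on $S$. If there are $N\ge1$ colliding pairs, their summed squared norms are at most $1+2N$ and $1$. The error is $O(\mathbb EN)=O(\sum_is_i^2/z_i)$.

In the same way as in step 1, $\mathbb E\|y^S-\prod_{j\in S}x_{\tau(j)}\|_2^2\le\sum_is_i/z_i$. All these errors are $o(1)$ by (10). When $\tau$ is injective on $S$, the final expression has summed squared norm $|S\cap A|/|S|$. Averaging with weights $\hat f(S)^2$ proves (12).

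**A Fourth Moment Bound.** We next show that
$$\mathbb E\|G_v\|_2^4=O(c_i^2)\qquad(v\in Z_i).\tag{13}$$
Let $h$ be any polynomial supported on light sets. Regard its coefficients in the variables of $A$ as vectors in $L^2(x_B)$.

Fix two inputs $x,x'$, giving $y,y'$, and put
$$r_i=|\bar x_i|+|\bar x_i'|+\Big|\frac1{z_i}\sum_{v\in Z_i}x_vx_v'\Big|.$$
For $j\in A_i$, averaging over $\tau(j)$ gives $\mathbb Ey_j^2y_j'^2\le1+O(r_i)$. Each of $\mathbb Ey_jy_j'$, $\mathbb Ey_j^2y_j'$ and $\mathbb Ey_jy_j'^2$ is $O(r_i)$. Expanding and applying the inequality $2ab\le a^2+b^2$, we get, for Hilbert-space vectors,
$$\mathbb E\|a_0+y_ja_1\|^2\|b_0+y_j'b_1\|^2\le\big(\|a_0\|^2+(1+Cr_i)\|a_1\|^2\big)\big(\|b_0\|^2+(1+Cr_i)\|b_1\|^2\big).$$
The right side is again a product of squared Hilbert norms, so we can iterate over $j$. By (10),
$$\mathbb E_\tau\|h(y)\|_{L^2(x_B)}^2\|h(y')\|_{L^2(x_B)}^2\le\|h\|_2^4\exp\Big(2C\sum_i\frac{r_i\sqrt{z_i}}{i^2}\Big).$$
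For independent uniform $x,x'$, the variables $r_i\sqrt{z_i}$ are independent and uniformly subgaussian. Thus $\mathbb E\|h(y)\|_2^4=O(\|h\|_2^4)$. The same holds for $y^{(v)}$.

Apply this bound, conditionally on $\xi$, to $h=\sum_j\xi_jR_jf_0$. Since $\|R_jf_0\|_2^2\le\phi_j$, expanding the fourth moment gives
$$\mathbb E\|h\|_2^4\le3\Big(\frac{\phi(A_i)}{z_i}\Big)^2+\frac1{z_i}\sum_{j\in A_i}\phi_j^2\le16c_i^2$$
by (9). This proves (13).

**Conclusion.** Let $\Lambda=2^{\sqrt L/2}$. By (9) and (13), the variables $v\in Z_i$ with $\|G_v\|_2^2\notin[c_i/\Lambda,\Lambda c_i]$ contribute only $O(\sum_iz_ic_i/\Lambda)=o(1)$ to $\mathbb E\sum_v\|G_v\|_2^2$.

Put $\psi_v=\|R_v(f\circ\sigma)\|_2$. The numbers $\psi_v^2$ are Shapley values of distinct variables of $f$. By (11) and (12),
$$\mathbb E\sum_{v\in Z}(\psi_v-\|G_v\|_2)^2=o(1).$$
So the variables for which $\psi_v$ and $\|G_v\|_2$ differ by more than a factor of two also contribute $o(1)$.

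By (12), the remaining variables satisfy $\mathbb E\sum\psi_v^2\ge\alpha/4-o(1)$. For each of them, $\psi_v^2$ is within a factor $4\Lambda\le2^{\sqrt L}$ of $2^{-\ell(i)}$, where $\ell(i)\in a+L\mathbb Z$. This contradicts (8). ∎
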